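\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\e}{\mathbf e}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Neural Network Operator-Based Fractal Approximation:\\ A Sharp Smoothness Criterion and Exact Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when $\alpha$-fractal functions built on neural network operators preserve smoothness. For every $s>0$, every partition, and variable scaling functions of class $C^s$, we prove that $C^s$ is preserved if and only if some iterate of the iterated function system satisfies the Barnsley--Harrington inequality. If this condition fails, no smooth neural network base produces a $C^s$ fractal function for a generic target. For constant scalings we also treat individual targets. If the activation and the target $f$ are of class $C^{r+1}$, and $f$ is not a polynomial of degree at most $r+1$, then for all large $n$ the fractal function $f_n^\alpha$ has H\"older exponent exactly $\min_i\log|\alpha_i|/\log a_i$, provided this number is less than $r+1$. Here the $a_i$ are the relative lengths of the subintervals. Finally, we construct $C^r$ fractal interpolants from the values at the nodes alone, with errors of optimal order and no restriction on the mesh ratio.
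\end{abstract}

\section{Introduction}

An interpolation scheme is judged both by its error and by how much of the regularity of the target it retains. For polynomials and splines, regularity is built into the construction. For the fractal interpolation functions (FIFs) of Barnsley \cite{Ba}, whose graphs are attractors of iterated function systems (IFSs), it depends on how the vertical scalings $\alpha_i$ compare with the horizontal ratios $a_i$. Navascu\'es \cite{Na} used FIFs to attach an $\alpha$-fractal function to a continuous target $f$ and a base function $b$. One then asks which scalings make this function as smooth as $f$.

Several sufficient conditions are known. Barnsley and Harrington \cite{BH} obtained $C^r$ FIFs from $|\alpha_i|<a_i^r$ and matching conditions at the nodes, and Navascu\'es and Sebasti\'an \cite{NS} applied this to $\alpha$-fractal functions. Viswanathan and Navascu\'es \cite[Theorems 3.3 and 3.5]{VN} treated H\"older spaces with constant scalings, and $C^r$ with scaling functions satisfying $\|\alpha_i\|_{C^r}\le(a_i/2)^r$. Massopust \cite{Ma} gave a contraction condition for nonlinear partitions. Recently Bhat, Khan and Mursaleen \cite{BKM} took the neural network operators of Qian and Yu \cite{QY} as bases. Their smoothness theorem \cite[Theorem 6.2]{BKM} states that $C^r$ is preserved on the uniform partition into $N$ intervals if the scalings are constants with $|\alpha_i|<N^{-r}$. They also gave a separate scheme that uses finitely many values of $f$ and converges uniformly \cite[Theorem 5.1]{BKM}.

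The converse is more delicate, because cancellation can make a fractal function smooth even when the scalings are large. For self-affine and Weierstrass-type functions, regularity and dimension have been studied by Kaplan, Mallet-Paret and Yorke \cite{KMY}, Bedford \cite{Be}, Hu and Lau \cite{HL}, Ren and Shen \cite{RS}, and Li, Pan, Tong and Xu \cite{LPTX}. A typical conclusion is a dichotomy: the function is either as regular as its generator or as rough as the scaling predicts. Such a dichotomy does not by itself say which alternative holds for a given target and a given neural network base.

This paper improves \cite[Theorem 6.2]{BKM} in three ways.
\begin{enumerate}
\item Theorem \ref{thm:criterion} gives a necessary and sufficient condition for the preservation of $C^s$, for all real $s>0$, all partitions and variable scalings, together with convergence rates for the derivatives. For affine partitions, the conditions for $C^r$ recalled above all force $\|\alpha_i\|_\infty<a_i^r$. Ours allows every $\|\alpha_i\|_\infty$ to be close to $1$.
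\item Theorem \ref{thm:exact} rules out the cancellation for constant scalings. It applies to every partition, every $C^{r+1}$ activation, and every $C^{r+1}$ target other than a polynomial of degree at most $r+1$. It gives the exact regularity for all large $n$, including the critical exponent.
\item Theorem \ref{thm:discrete} obtains smoothness and dependence on nodal values only in a single scheme, with a sharp threshold and errors of optimal order.
\end{enumerate}

We use the following class of activations.

\begin{definition}[\cite{QY}]
For $m>0$, the class $\mathcal A(m)$ consists of the nondecreasing functions $\rho:\mathbb R\to\mathbb R$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$.
\end{definition}

Throughout, $\rho\in\mathcal A(m)$ is fixed, and
\[
\xi(x)=\rho(x+m)-\rho(x-m),\qquad \sigma(t)=\rho(2mt-m).
\]
Thus $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\xi(2mt)=\sigma(t+1)-\sigma(t)$.

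\section{Fractal interpolation}

After an affine change of variable we work on $I=[0,1]$. For an integer $s\ge0$, the space $C^s=C^s(I)$ has its usual meaning, and $[v]_s=\|v^{(s)}\|_\infty$. For $s=r+\mu$ with $r$ an integer and $0<\mu<1$, it consists of the $v\in C^r$ for which $v^{(r)}$ has finite $\mu$-H\"older seminorm $[v]_s$. In both cases we put
\[
\|v\|_s=\sum_{0\le j\le s}\|v^{(j)}\|_\infty+[v]_s,\qquad
C_0^s=\{v\in C^s: v^{(j)}(0)=v^{(j)}(1)=0\text{ for }0\le j\le s\}.
\]
We write $\Pi_r$ for the polynomials of degree at most $r$, and $\omega$ for the modulus of continuity.

Let $0=x_0<\dots<x_N=1$ with $N\ge2$. Put $a_i=x_i-x_{i-1}$ and $L_ix=a_ix+x_{i-1}$. The scaling functions $\alpha_1,\dots,\alpha_N\in C^0$ always satisfy $|\alpha|_\infty:=\max_i\|\alpha_i\|_\infty<1$. The formula
\[
(Av)(L_ix)=\alpha_i(x)v(x),\qquad x\in I,\quad 1\le i\le N,
\]
defines an operator on $C_0^0$ of norm at most $|\alpha|_\infty$.

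A \emph{base} for $f\in C^0$ is a continuous function $b$ that agrees with $f$ at $0$ and $1$. The $\alpha$-fractal function $f_b^\alpha$ is the unique solution in $f+C_0^0$ of $f_b^\alpha=f+A(f_b^\alpha-b)$. It interpolates $f$ at the nodes, and its graph is invariant under the IFS
\[
(x,y)\mapsto\bigl(L_ix,\ f(L_ix)+\alpha_i(x)(y-b(x))\bigr),\qquad 1\le i\le N.
\]
Solving the equation gives
\begin{equation}\label{eq:series}
f_b^\alpha-b=(\Id-A)^{-1}(f-b),\qquad f_b^\alpha-f=\sum_{k\ge1}A^k(f-b).
\end{equation}

For a word $u=u_1\cdots u_k$ in the letters $1,\dots,N$, put $|u|=k$, $L_u=L_{u_1}\circ\dots\circ L_{u_k}$, $I_u=L_u(I)$ and $a_u=a_{u_1}\cdots a_{u_k}$. Define
\[
\alpha_\emptyset=1,\qquad \alpha_{iu}(x)=\alpha_i(L_ux)\,\alpha_u(x).
\]
Then $(A^kv)\circ L_u=\alpha_uv$ for $|u|=k$. The $a_u$ and $\alpha_u$ are the horizontal and vertical scalings of the $k$-th iterate of the IFS.

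\begin{definition}
\emph{Condition $(B_s)$} holds if there is $k\ge1$ such that
\[
\|\alpha_u\|_\infty<a_u^s\quad\text{for all words $u$ of length }k.
\]
\end{definition}

Clearly $(B_s)$ implies $(B_t)$ for $t\le s$. For constant scalings, $(B_s)$ says that $|\alpha_i|<a_i^s$ for all $i$.

\section{Neural network $\alpha$-fractal approximation}

Let $r\ge0$ be an integer, and let $f$ and $\rho$ be of class $C^r$. Denote by $T_k$ the Taylor polynomial of $f$ of degree $r$ at $k/n$. The operator of Qian and Yu \cite{QY} is
\[
S_nf(x)=S_{n,r,\rho}(f,x)=\sum_{k=0}^nT_k(x)\,\xi\bigl(2m(nx-k)\bigr).
\]
For $r=0$ this is the shallow operator used in \cite[Section 3]{BKM}, and for $r\ge1$ it is the four-layer operator used in \cite[Section 6]{BKM}. On the interval $[k/n,(k+1)/n]$ it reduces to
\begin{equation}\label{eq:cell}
S_nf(x)=T_k(x)+\bigl(T_{k+1}(x)-T_k(x)\bigr)\sigma(t),\qquad t=nx-k.
\end{equation}
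The \emph{neural network $\alpha$-fractal function} $f_n^\alpha$ is $f_b^\alpha$ with $b=S_nf$. By \eqref{eq:series}, it is governed by the residual
\[
g_n=f-S_nf.
\]
Estimates like the one in part (a) below go back to \cite{QY}.

\begin{lemma}\label{lem:residual}
\begin{enumerate}
\item[(a)] We have $g_n\in C_0^r$, and
\[
\|g_n^{(j)}\|_\infty\le C(r,\rho)\,n^{j-r}\omega(f^{(r)},1/n),\qquad 0\le j\le r.
\]
\item[(b)] If $f$ and $\rho$ are of class $C^{r+1}$, there is a real, continuous, nonconstant, $1$-periodic function $P$ such that
\[
g_n^{(r+1)}(x)-f^{(r+1)}(x)P(nx)\longrightarrow0\quad\text{uniformly on }I.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:cell}, $g_n=(f-T_k)(1-\sigma(t))+(f-T_{k+1})\sigma(t)$ on the $k$-th interval. There the $j$-th derivatives of both Taylor remainders are at most $n^{j-r}\omega(f^{(r)},1/n)$ in modulus, so Leibniz' rule gives the estimate. At either end of the interval, each of the two products has a factor whose derivatives of orders $0,\dots,r$ vanish. Hence $g_n\in C_0^r$.

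(b) Differentiating the Taylor polynomial with respect to its centre gives
\[
T_{k+1}(x)-T_k(x)=n^{-r-1}\int_0^1f^{(r+1)}\Bigl(\frac{k+z}{n}\Bigr)\frac{(t-z)^r}{r!}\,dz.
\]
Put $\Psi(t)=\sigma(t)\bigl(t^{r+1}-(t-1)^{r+1}\bigr)/(r+1)!$. Then \eqref{eq:cell} yields
\[
(S_nf)^{(r+1)}(x)=f^{(r+1)}(x)\Psi^{(r+1)}(t)+O\bigl(\omega(f^{(r+1)},1/n)\bigr).
\]
The $C^1$ function $\Psi^{(r)}$ equals $0$ for $t\le0$ and $1$ for $t\ge1$. Therefore $P=1-\Psi^{(r+1)}$ satisfies $P(0)=P(1)=1$ and $\int_0^1P=0$. Its periodic extension from $[0,1]$ has the required properties.
\end{proof}

\section{Smoothness preservation in H\"olderian spaces}

In this section $s>0$ is arbitrary, integer or not, and $r=\lfloor s\rfloor$. Sufficiency of $(B_s)$ follows from an inequality of Lasota--Yorke type. This device is standard for transfer operators; see \cite{GL} for related spectral radius formulas.

\begin{lemma}\label{lem:suff}
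If $\alpha_i\in C^s$ for all $i$ and $(B_s)$ holds, then $A$ is a bounded operator on $C_0^s$ with spectral radius less than $1$.
\end{lemma}

\begin{proof}
For $v\in C_0^s$, the pieces of $A^kv$ have vanishing derivatives of orders $0,\dots,r$ at the ends of the intervals $I_u$, $|u|=k$. Hence $A$ is bounded on $C_0^s$, and
\[
[A^kv]_s\le2\max_{|u|=k}a_u^{-s}[\alpha_uv]_s.
\]
The numbers $\max_{|u|=k}a_u^{-s}\|\alpha_u\|_\infty$ are submultiplicative in $k$. By $(B_s)$ we can fix $k$ for which this maximum is at most $1/8$. Leibniz' rule gives
\[
[\alpha_uv]_s\le\|\alpha_u\|_\infty[v]_s+C\|v\|_{\lceil s\rceil-1}.
\]
Together with the interpolation inequality $\|v\|_{\lceil s\rceil-1}\le\varepsilon[v]_s+C_\varepsilon\|v\|_\infty$, this yields
\[
[A^kv]_s\le\tfrac12[v]_s+C'\|v\|_\infty,\qquad \|A^kv\|_\infty\le|\alpha|_\infty^k\|v\|_\infty.
\]
So for large $M$, the operator $A^k$ is a strict contraction in the equivalent norm $[v]_s+M\|v\|_\infty$.
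\end{proof}

For the converse, consider the space of residuals that produce smooth fractal functions,
\[
\mathcal R=\{g\in C^s\cap C_0^0:\ (\Id-A)^{-1}g\in C^s\}.
\]
It is a Banach space under the norm $\|g\|_{\mathcal R}=\|g\|_s+\|(\Id-A)^{-1}g\|_s$.

\begin{lemma}\label{lem:codim}
If $(B_s)$ fails, then $\mathcal R$ has infinite codimension in $C^s$.
\end{lemma}

\begin{proof}
Suppose that the codimension $d$ is finite. The open mapping theorem, applied to the direct sum of $\mathcal R$ and a complement, gives $K_0$ such that
\begin{equation}\label{eq:K0}
\|(\Id-A)^{-1}g\|_s\le K_0\|g\|_s,\qquad g\in\mathcal R.
\end{equation}
We contradict this by placing small bumps along an orbit of the IFS.

\emph{Step 1: choice of the orbit.} Define
\[
\Sigma_\emptyset=1,\qquad \Sigma_{iu}(x)=1+a_i^{-s}|\alpha_i(L_ux)|\,\Sigma_u(x).
\]
These functions are not uniformly bounded, by an argument familiar from Datko-type stability theorems. Indeed, if all were at most $K$, then
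\[
a_i^{-s}|\alpha_i\circ L_u|\,\Sigma_u=\Sigma_{iu}-1\le(1-1/K)\Sigma_{iu}.
\]
By induction $a_u^{-s}|\alpha_u|\le K(1-1/K)^{|u|}$, which implies $(B_s)$.

Given $K$, choose a word $u$ and a point $y$ with $\Sigma_u(y)>K$. Let $k=|u|$, let $u^{(l)}$ be the suffix of $u$ of length $l$, and put $z_l=L_{u^{(l)}}y$ for $0\le l\le k$. After moving $y$ slightly, we may assume that $y=L_\tau0$ for a word $\tau$ ending in $N$, and that no $z_l$ lies in the closed nowhere dense set
\[
\Omega=\{0\}\cup\{a_1^p:p=0,1,2,\dots\}.
\]
If a word $\tau'$ ends in $N$, then $L_{\tau'}0$ is an endpoint of an interval of generation $|\tau'|$ and of no interval of earlier generation. Hence the points $L_{\tau'}0$, where $\tau'$ runs over the nonempty suffixes of $u\tau$, are distinct points of $(0,1)$.

\emph{Step 2: the bumps.} Put
\[
\eta_{l,p}=a_{u^{(l)}\tau}\,a_1^p,\qquad z_{l,p}=L_{u^{(l)}\tau}(a_1^p)=z_l+\eta_{l,p}.
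\]
Fix a smooth $\psi$ with compact support in $(a_1^{1/2},a_1^{-1/2})$ and $\psi(1)=1$. Set
\[
\psi_{l,p}(x)=\eta_{l,p}^s\,\psi\bigl((x-z_l)/\eta_{l,p}\bigr).
\]
By Step 1 there is $p_0$ with the following properties. The bumps $\psi_{l,p}$ with $p\ge p_0$ have pairwise disjoint supports in $(0,1)$. These supports avoid $\Omega$, and they avoid all points $L_{\tau'}(a_1^{p'})$ with $p'\ge p_0$ and $\tau'$ a nonempty proper suffix of $\tau$. Finally, $\Sigma_u(z_{0,p})>K$ for $p\ge p_0$.

Put $\varepsilon_{0,p}=1$. If $u^{(l)}=iu^{(l-1)}$, choose $\varepsilon_{l,p}=\pm1$ so that $\varepsilon_{l,p}\varepsilon_{l-1,p}\alpha_i(z_{l-1,p})\ge0$. Consider
\[
g=\sum_{p\ge p_0}t_p\sum_{l=0}^k\varepsilon_{l,p}\psi_{l,p},
\]
where $t_p=0$ except at $d+1$ fixed indices whose mutual distances exceed $\lceil s\rceil$. Since $\mathcal R$ has codimension $d$, we can choose the coefficients so that $g\in\mathcal R$ and $\max|t_p|=1$. Disjointness of the supports gives $\|g\|_s\le C_\psi$, where $C_\psi$ does not depend on $K$.

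\emph{Step 3: the contradiction.} Let $U=(\Id-A)^{-1}g$, so that
\[
U(L_ix)=g(L_ix)+\alpha_i(x)U(x).
\]
Since $U(1)=0$ and $g=0$ on $\Omega$, we have $U(a_1^p)=0$ for all $p$. Applying the recursion along $\tau$ and then along $u$, we obtain
\[
U(z_{l,p})=t_p\,\varepsilon_{l,p}\,\eta_{l,p}^s\,\Sigma_{u^{(l)}}(z_{0,p}),\qquad p\ge p_0.
\]
Take $p$ with $|t_p|=1$. Then $|U(z_{k,p})|>K\eta_{k,p}^s$, while $U$ vanishes at the $\lceil s\rceil$ points $z_{k,p+1},\dots,z_{k,p+\lceil s\rceil}$. All these points lie in $[z_k,z_{k,p}]$, an interval of length $\eta_{k,p}$. By Rolle's theorem, each of $U,U',\dots,U^{(\lceil s\rceil-1)}$ has a zero in this interval, so $|U|\le[U]_s\eta_{k,p}^s$ there. Now \eqref{eq:K0} gives $K<K_0C_\psi$, which is false for large $K$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $s>0$ and $r=\lfloor s\rfloor$, and let $\rho,\alpha_1,\dots,\alpha_N$ be of class $C^s$. For any partition, the following are equivalent.
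\begin{enumerate}
\item[(i)] Condition $(B_s)$ holds.
\item[(ii)] For every $n$ and every $f\in C^s$, we have $f_n^\alpha\in C^s$.
\item[(iii)] There is an $n$ such that $f_n^\alpha\in C^s$ for every $f\in C^s$.
\item[(iv)] There is a $\sigma$-compact set $\mathcal B\subset C^s$ such that the set of $f\in C^s$ having a base $b\in\mathcal B$ with $f_b^\alpha\in C^s$ is nonmeagre.
\end{enumerate}
When they hold, every $f\in C^r$ satisfies
\begin{equation}\label{eq:rate}
\|f_n^\alpha-f\|_j\le C\,n^{j-r}\omega(f^{(r)},1/n),\qquad j=0,\dots,r,
\end{equation}
with $C$ independent of $f$ and $n$. In particular, $f_n^\alpha\to f$ in $C^r$.
\end{theorem}

\begin{proof}
If $f\in C^s$, then $g_n\in C_0^s$. So (i) implies (ii) by \eqref{eq:series} and Lemma \ref{lem:suff}. The same lemma with $j$ in place of $s$ shows that $\sum_{k\ge1}A^k$ is bounded on $C_0^j$ for $1\le j\le r$, and this is clear for $j=0$. Hence \eqref{eq:rate} follows from Lemma \ref{lem:residual}(a). Trivially (ii) implies (iii). Also (iii) implies (iv), with $\mathcal B$ the finite-dimensional range of $S_n$.

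Assume (iv). By \eqref{eq:series}, the set described there is $\mathcal B+\mathcal R$. Hence there are a compact set $\mathcal K\subset C^s$ and a ball $\mathcal R_M=\{\|g\|_{\mathcal R}\le M\}$ such that the closure of $\mathcal K+\mathcal R_M$ contains a ball of $C^s$. After translating $\mathcal K$ and rescaling, we may assume that this is the unit ball $\mathcal U$. Let $\mathcal F$ be a finite $\frac14$-net of $\mathcal K$. Then
\[
\mathcal U\subset\mathcal F+\mathcal R_M+\tfrac12\mathcal U.
\]
By iteration, each element of $\mathcal U$ has the form $\sum_{k\ge0}2^{-k}(b_k+y_k)$ with $b_k\in\mathcal F$ and $y_k\in\mathcal R_M$. As $\mathcal R$ is complete, it follows that $C^s=\operatorname{span}\mathcal F+\mathcal R$. Lemma \ref{lem:codim} now gives (i).
\end{proof}

For a fixed activation of class $C^{\lceil s\rceil}$, the feedforward networks of all widths and depths form a $\sigma$-compact subset of $C^s$, because each architecture depends continuously on finitely many weights. So if $(B_s)$ fails, then for a generic $f\in C^s$ no such network is a base that preserves smoothness, however it is fitted to $f$.

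\begin{example}
Take a point $x^*\in(0,1)$ fixed by no $L_i$, and an open interval $J\ni x^*$ with $L_i(J)\cap J=\emptyset$ for all $i$. Let all $\alpha_i$ equal a smooth function $\gamma$ such that $0<\gamma\le\gamma(x^*)=0.99$, and $\gamma<\min_ia_i^{2s}$ outside $J$. In each product $\gamma(L_jx)\gamma(x)$, at least one argument lies outside $J$. Hence $(B_s)$ holds with $k=2$, and $C^s$ is preserved although $\|\alpha_i\|_\infty=0.99$ for every $i$.
\end{example}

\section{Exact smoothness of neural network $\alpha$-fractal functions}

When $(B_s)$ fails, Theorem \ref{thm:criterion} describes generic targets. We now turn to a prescribed target. From here on the scalings are constants, and
\[
s_*=\min_{\alpha_i\ne0}\frac{\log|\alpha_i|}{\log a_i}\in(0,\infty].
\]
Thus $(B_s)$ holds exactly when $s<s_*$. The first lemma uses the backward summation on which the dichotomies of \cite{KMY,RS} also rely.

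\begin{lemma}\label{lem:boot}
Let $s_*<r+1$, let $g\in C^{r+1}\cap C_0^0$, and put $U=(\Id-A)^{-1}g$. If $U\in C^s$, where $s>s_*$ or $s=s_*\in\mathbb N$, then $U\in C^{r+1}$.
\end{lemma}

\begin{proof}
We may assume $s\le r+1$. Choose $i$ with $|\alpha_i|=a_i^{s_*}$, and put $\gamma=a_i^{r+1}/\alpha_i$, so that $|\gamma|<1$. Take $V\in C^{r+1}$ with
\[
V^{(r+1)}=-\sum_{k\ge1}\gamma^k\,g^{(r+1)}\circ L_i^k.
\]
Then $V\circ L_i-\alpha_iV$ and $g\circ L_i=U\circ L_i-\alpha_iU$ have the same derivative of order $r+1$. So $y=U-V$ satisfies $y\circ L_i-\alpha_iy\in\Pi_r$. Taking forward differences of order $r+1$ and iterating, we get
\[
\Delta_h^{r+1}y(x)=\alpha_i^{-k}\,\Delta_{a_i^kh}^{r+1}y(L_i^kx),\qquad k\ge1.
\]
Under either hypothesis on $s$, we have $\Delta_\eta^{r+1}y=o(\eta^{s_*})$ uniformly as $\eta\to0$. Letting $k\to\infty$ shows that all differences of $y$ of order $r+1$ vanish. Hence $y\in\Pi_r$.
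\end{proof}

It remains to exclude the smooth alternative. The next lemma is the main step. It shows that the differentiated fixed point equation cannot absorb a fast oscillation whose amplitude varies.

\begin{lemma}\label{lem:rigid}
Let $\beta_1,\dots,\beta_N$ be real numbers with $\max_j|\beta_j|>1$. Let $\varphi\in C^0$ be real, and let $P$ be real, continuous, nonconstant and $1$-periodic. Suppose that, along an infinite sequence of positive integers $n$, there are $W_n,G_n\in C^0$ with $\|G_n-\varphi\,P(n\,\cdot)\|_\infty\to0$ and
\begin{equation}\label{eq:W}
W_n\circ L_j=\beta_j(W_n-G_n),\qquad 1\le j\le N.
\end{equation}
Then $\varphi$ is constant.
\end{lemma}

\begin{proof}
Write $\e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $D_jy=y\circ L_j$. Let $c_\lambda$ be the $\lambda$-th Fourier coefficient of $P$ if $\lambda\in\mathbb Z$, and put $c_\lambda=0$ otherwise. Let $\nu$ be the least positive integer with $c_\nu\ne0$.

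Call a continuous function $y$ \emph{symmetric} if $y\circ L_{ujl}=y\circ L_{ulj}$ for all words $u$ and all letters $j,l$. A symmetric function is constant. Indeed, it satisfies $y\circ L_{uu'}=y\circ L_{u'u}$, so it takes a common value on any two intervals $I_u$ and $I_{u'}$, however short.

\emph{Step 1: limiting amplitudes.} The field $\mathbb K=\mathbb Q(a_1,\dots,a_N)$ is countable. Pass to a subsequence along which $\chi(t)=\lim\e(nt)$ exists for all $t\in\mathbb K$. Then $\chi(t+t')=\chi(t)\chi(t')$, $|\chi|=1$, and $\chi=1$ on $\mathbb Z$. Below, $\lambda$ and $\mu$ denote positive elements of $\mathbb K$.

Let $i$ be any index with $|\beta_i|>1$. By \eqref{eq:W},
\[
W_n=\sum_{k\ge0}\beta_i^{-k}D_i^kG_n.
\]
Approximate $P$ uniformly by trigonometric polynomials and apply the Riemann--Lebesgue lemma to each term. This shows that $\e(-\lambda nx)W_n(x)$ converges weakly in $L^2(I)$ to the continuous function
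\begin{equation}\label{eq:amp}
w_\lambda=\Phi_{i,\lambda}(D_i)\varphi,\qquad
\Phi_{i,\lambda}(z)=\sum_{k\ge0}\beta_i^{-k}\,c_{\lambda/a_i^k}\,\chi\bigl(\lambda a_i^{-k}L_i^k0\bigr)\,z^k.
\end{equation}
The limit $w_\lambda$ does not depend on the choice of $i$, and $\Phi_{i,\lambda}$ is holomorphic for $|z|<|\beta_i|$. The terms with $\lambda/a_i^k<1$ vanish, so $\|w_\lambda\|_\infty\to0$ as $\lambda\to0$.

Put $v_\lambda=w_\lambda-c_\lambda\varphi$. Multiplying \eqref{eq:W} by $\e(-\lambda nL_jx)$ and taking weak limits, we find
\begin{equation}\label{eq:rel}
D_jw_\lambda=\beta_j\,\overline{\chi(\lambda x_{j-1})}\;v_{\lambda a_j},\qquad 1\le j\le N.
\end{equation}

\emph{Step 2: $w_\lambda$ is constant for $\lambda\le\nu$.} For such $\lambda$ we have $c_{\lambda a_u}=0$ for every nonempty word $u$. So \eqref{eq:rel} iterates to
\begin{equation}\label{eq:low}
w_\lambda\circ L_u=\beta_u\,\overline{\chi(\lambda L_u0)}\;w_{\lambda a_u},
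\end{equation}
where $\beta_u$ is the product of the $\beta_j$ along $u$. Hence $|w_\lambda|$ is symmetric, and therefore constant. Suppose that it is not zero. Since $|w_\lambda|=|\beta_j|^k|w_{\lambda a_j^k}|$ and the last factor tends to $0$, we have
\begin{equation}\label{eq:allbig}
|\beta_j|>1\quad\text{for every }j.
\end{equation}
Thus \eqref{eq:amp} holds for every $i$.

Suppose first that some $a_i$ has no rational power $a_i^k$ with $k\ge1$. Then $\Phi_{i,\lambda}$ has at most one nonzero term, so $w_\lambda$ is a complex multiple of a real continuous function. Having constant modulus, it is constant.

Otherwise every $a_j$ has a rational power, and $\mathbb K$ is a number field. Every embedding $\iota:\mathbb K\to\mathbb C$ satisfies $|\iota(a_j)|=a_j$ and $\sum_j\iota(a_j)=1=\sum_ja_j$. This forces $\iota(a_j)=a_j$ for all $j$, so $\mathbb K=\mathbb Q$.

For $j\ne l$, the difference $d_{jl}=L_{jl}x-L_{lj}x$ is then a nonzero rational number independent of $x$. By \eqref{eq:low},
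\begin{equation}\label{eq:swap}
w_\lambda\circ L_{ujl}=\overline{\chi(\lambda a_ud_{jl})}\;w_\lambda\circ L_{ulj}.
\end{equation}
Write $\overline{\chi(\lambda t)}=\e(\theta(t))$ with $-\frac12<\theta(t)\le\frac12$. Since $w_\lambda$ is uniformly continuous and has constant nonzero modulus, \eqref{eq:swap} shows that $\theta(a_ud_{jl})\to0$ uniformly as $|u|\to\infty$.

If $t'/t=p/q$ with integers $p,q$, then $q\theta(t')-p\theta(t)\in\mathbb Z$. Hence $\theta(t')/t'=\theta(t)/t$ as soon as $\theta(t)$ and $\theta(t')$ are small enough in terms of $p$ and $q$. Apply this to the finitely many ratios $a_j$ and $d_{jl}/d_{j'l'}$. For long words $u$, the quotient $\theta(a_ud_{jl})/(a_ud_{jl})$ is then unchanged when a letter is appended to $u$ or the pair $(j,l)$ is changed. Two long words $u,u'$ can be compared through $a_{uu'}=a_{u'u}$, so the quotient is a constant $\kappa$. Thus
\[
\overline{\chi(\lambda a_ud_{jl})}=\e(\kappa a_ud_{jl})
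\]
for all long $u$. The identity $a_u=\sum_ia_{ui}$ extends this to all $u$. By \eqref{eq:swap}, the function $w_\lambda(x)\e(-\kappa x)$ is symmetric. Hence $w_\lambda(x)=C\e(\kappa x)$ with $C\ne0$.

We now use that $\varphi$ is real. Let $\Phi=\Phi_{i,\lambda}$, and let $\Phi^*$ be the series with the conjugate coefficients. Then $\overline{w_\lambda}=\Phi^*(D_i)\varphi$, and so
\[
\Phi^*(D_i)w_\lambda=\Phi(D_i)\overline{w_\lambda}.
\]
The two sides are absolutely convergent exponential sums, with frequencies $\kappa a_i^k$ and $-\kappa a_i^k$ respectively. Both are entire functions of $x$, so they agree on $\mathbb R$. If $\kappa\ne0$, all these frequencies are distinct. Taking mean values against each exponential then gives $\Phi=0$, contrary to $w_\lambda\ne0$. Therefore $\kappa=0$, and $w_\lambda$ is constant.

\emph{Step 3: a finite-dimensional invariant space.} Let $Z=\operatorname{span}\{w_\lambda:\lambda\le\nu\}$. By Step 2, $Z$ is either $\{0\}$ or the space of constants. We work in the Banach space $C(I,\mathbb C)/Z$, on which each $D_j$ acts with norm at most $1$. In this quotient,
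\begin{equation}\label{eq:bottom}
v_\mu=0\quad(\mu<\nu),\qquad v_\nu=-c_\nu\varphi.
\end{equation}

Fix $i$ with $|\beta_i|>1$. We have $\Phi_{i,\nu}(D_i)\varphi=0$ and $\Phi_{i,\nu}(0)=c_\nu\ne0$. Factor $\Phi_{i,\nu}=q\Phi_0$, where $q$ is a nonzero polynomial and $\Phi_0$ is holomorphic and has no zeros near the closed unit disc. Then $\Phi_0(D_i)$ is invertible, so $q(D_i)\varphi=0$. The span of the $D_i^k\varphi$ is therefore finite-dimensional. By \eqref{eq:amp}, it contains
\[
E=\operatorname{span}\{v_\lambda\}\quad\text{and}\quad E'=\operatorname{span}\{w_\lambda\}.
\]
By \eqref{eq:bottom} we have $\varphi\in E$, so $E'\subset E$. By \eqref{eq:rel} we have $D_iE'=E$. Comparing dimensions, we see that $E'=E$, that $D_i$ is bijective on $E$, and that every $D_j$ maps $E$ into itself. The operators $R_j=D_jD_i^{-1}$ on $E$ satisfy
\begin{equation}\label{eq:R}
R_jv_\mu=\frac{\beta_j}{\beta_i}\,\chi\Bigl(\frac{\mu(x_{i-1}-x_{j-1})}{a_i}\Bigr)\,v_{\mu a_j/a_i}.
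\end{equation}

\emph{Step 4: conclusion.} There are three cases.

(a) \emph{Some $\beta_j$ is zero.} Then $Z=\{0\}$ by \eqref{eq:allbig}, and $D_j=0$ on $E$. Since $\varphi\circ L_u\in E$, the function $\varphi$ vanishes on every interval $I_{uj}$. These intervals have dense union, so $\varphi=0$.

(b) \emph{No $\beta_j$ is zero, and $a_j\ne a_i$ for some $j$.} By \eqref{eq:R}, for every $k$ the vector $v_\nu$ is a multiple of $R_j^kv_\mu$ with $\mu=\nu(a_i/a_j)^k$. If $a_j>a_i$, then $v_\nu=0$ by \eqref{eq:bottom}. If $a_j<a_i$, then \eqref{eq:bottom} and \eqref{eq:R} show that each $v_\mu$ is annihilated by a power of $R_j$. So $R_j$ is nilpotent, and again $v_\nu=0$. In both cases the function $\varphi$ belongs to $Z$.

(c) \emph{No $\beta_j$ is zero, and all $a_j$ equal $1/N$.} If $\mu\notin\mathbb Z$, then $v_\mu=w_\mu$, and by \eqref{eq:rel} the vector $D_i^kv_\mu$ is a multiple of $v_{\mu/N^k}$. This vanishes for large $k$, so $v_\mu=0$. Thus $E$ is spanned by the $v_\mu$ with $\mu\in\mathbb N$. For these the factor $\chi(\cdot)$ in \eqref{eq:R} equals $1$, and hence
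\[
D_j=(\beta_j/\beta_i)D_i\quad\text{on }E.
\]
If $Z=\{0\}$, the $D_j$ commute on a space of functions containing all $\varphi\circ L_u$. So $\varphi$ is symmetric, and therefore constant.

If $Z\ne\{0\}$, then \eqref{eq:low} shows that all $|\beta_j|$ are equal. We claim that the functional $\delta(y)=y(1)-y(0)$, which is well defined modulo $Z$, vanishes on $E$. If $\beta_j=\beta_{j+1}$ for some $j$, then for $\mu\in\mathbb N$ the identity \eqref{eq:rel} between functions gives
\[
\beta_jv_\mu(1)=w_{N\mu}(x_j)=\beta_{j+1}v_\mu(0),
\]
and the claim follows. Otherwise the signs of the $\beta_j$ alternate, so $|\sum_j\beta_j/\beta_i|\le1$. From $\delta(y)=\sum_j\delta(D_jy)$ we then get $|\delta(y)|\le|\delta(D_i^ky)|$ for $y\in E$. The right side tends to $0$ by continuity, which proves the claim. It follows that $\varphi$ has equal values at the two ends of every $I_u$, so $\varphi$ is constant.
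\end{proof}

\begin{theorem}\label{thm:exact}
Let $r\ge0$, let $\rho$ be of class $C^{r+1}$, and let $f\in C^{r+1}\setminus\Pi_{r+1}$. Take any partition and any constant scalings with $s_*<r+1$. Then there is $n_0$ such that, for all $n\ge n_0$ and all $s>0$,
\[
f_n^\alpha\in C^s\quad\Longleftrightarrow\quad s<s_*\ \text{ or }\ s=s_*\notin\mathbb N.
\]
If no $\alpha_i$ is zero, the same equivalence holds on every nondegenerate closed subinterval of $I$.
\end{theorem}

\begin{proof}
Put $U_n=(\Id-A)^{-1}g_n=f_n^\alpha-S_nf$. Here $S_nf\in C^{r+1}$ and $g_n\in C^{r+1}\cap C_0^r$. If $s<s_*$, then $U_n\in C^s$ by Lemma \ref{lem:suff}.

Next let $s_*=q+\mu$ with $q$ an integer and $0<\mu<1$. The function $G=g_n^{(q)}$, extended by zero, is Lipschitz on $\mathbb R$, and
\[
U_n^{(q)}=\sum_u\alpha_ua_u^{-q}\,G\circ L_u^{-1},\qquad |\alpha_u|a_u^{-q}\le a_u^\mu.
\]
Hence
\[
|U_n^{(q)}(x)-U_n^{(q)}(x')|\le C\sum a_u^\mu\min\{1,|x-x'|/a_u\},
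\]
where the sum runs over the words $u$ for which $x$ or $x'$ is interior to $I_u$. These words form two chains, along each of which $a_u$ decreases at least geometrically. Splitting the sum at $a_u=|x-x'|$ gives the bound $C'|x-x'|^\mu$. So $U_n\in C^{s_*}$.

For the converse, suppose that for infinitely many $n$ we have $f_n^\alpha\in C^s$ for some $s$ with $s>s_*$ or $s=s_*\in\mathbb N$. We may take $s\le r+1$. By Lemma \ref{lem:boot}, $f_n^\alpha\in C^{r+1}$ for these $n$. Differentiate the identity
\[
(f-f_n^\alpha)\circ L_j=\alpha_j\bigl((f-f_n^\alpha)-g_n\bigr)
\]
$r+1$ times. This gives \eqref{eq:W} with
\[
W_n=(f-f_n^\alpha)^{(r+1)},\qquad G_n=g_n^{(r+1)},\qquad \beta_j=\alpha_ja_j^{-r-1}.
\]
Since $s_*<r+1$, we have $\max_j|\beta_j|>1$. By Lemmas \ref{lem:residual}(b) and \ref{lem:rigid}, $f^{(r+1)}$ is constant, contrary to the hypothesis.

Finally, every subinterval contains some $I_u$, and $U_n\circ L_u-\alpha_uU_n\in C^{r+1}$. If $\alpha_u\ne0$ and $s\le r+1$, then $C^s$ regularity on $I_u$ implies $C^s$ regularity on $I$. This proves the last assertion.
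\end{proof}

\begin{example}
In \cite[Example 3.1]{BKM}, $r=0$, $f(x)=2\sin2x$, the activation is of class $C^2$, and the shortest subinterval of the nonuniform partition has length $0.1$. For the common scalings $\alpha=0.8$, $0.5$ and $0.3$ used there, Theorem \ref{thm:exact} shows that, for all large $n$, the H\"older exponent of $f_n^\alpha$ on every subinterval is exactly $\log_{10}(1/\alpha)$.
\end{example}

\begin{example}
If $f\in\Pi_r$, then $f_n^\alpha=f$. Polynomials of degree $r+1$ can also be exceptional. Let $r=0$, take the uniform partition, and let all $\alpha_i=-c$ with $1/N<c<1$. Put
\[
V(t)=\frac{\sin2\pi t}{2\pi(1+cN)},\qquad \sigma(t)=t-V(t)-cV(Nt)\quad(0\le t\le1).
\]
Then $\sigma'\ge0$ and $\sigma'(0)=\sigma'(1)=0$, so $\sigma$ comes from a $C^1$ activation in $\mathcal A(m)$. For $f(x)=x$ we find $g_n=(\Id-A)\bigl(V(n\,\cdot)/n\bigr)$. Hence $f_n^\alpha(x)=x-cV(Nnx)/n$ is analytic for every $n$, although $s_*<1$.
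\end{example}

\section{Smooth fractal interpolation functions from discrete data}

The function $f_n^\alpha$ depends on all values of $f$ and on its derivatives at the points $k/n$. We now use only $f(x_0),\dots,f(x_N)$. Lagrange polynomials were built into neural network operators by Wang, Yu and Zhou \cite{WYZ}. To avoid any condition on the mesh ratio, we blend consecutive Lagrange polynomials, following the idea of Favard \cite{Fa} and de Boor \cite{dB}.

Let $1\le r<N$ and $h=\max_ia_i$. For $0\le k\le N-r$, let $\ell_k\in\Pi_r$ interpolate $f$ at $x_k,\dots,x_{k+r}$. Define the height function
\begin{equation}\label{eq:height}
H(x)=\ell_0(x)+\sum_{k=0}^{N-r-1}\bigl(\ell_{k+1}(x)-\ell_k(x)\bigr)\,\sigma\Bigl(\frac{x-x_k}{x_{k+r+1}-x_k}\Bigr).
\end{equation}
Let $F_n=H_n^\alpha$ be the $\alpha$-fractal function of $H$ with base $S_nH$. It depends linearly on the $N+1$ nodal values and on no other information about $f$.

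\begin{theorem}\label{thm:discrete}
Let $\rho$ be of class $C^r$, and put $\vartheta=\max_i|\alpha_i|a_i^{-r}$. For any partition, $F_n$ interpolates $f$ at $x_0,\dots,x_N$, and the following hold.
\begin{enumerate}
\item[(a)] If $\vartheta<1$, then $F_n\in C^r$. If also $f\in C^r$ and $n\ge1/h$, then
\[
\|(F_n-f)^{(j)}\|_\infty\le\frac{C(r,\rho)}{1-\vartheta}\,h^{r-j}\,\omega(f^{(r)},h),\qquad 0\le j\le r.
\]
\item[(b)] If $\vartheta\ge1$, $\rho$ is of class $C^{r+1}$, and the data do not lie on a polynomial in $\Pi_r$, then $F_n\notin C^r$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In terms of divided differences,
\[
\ell_{k+1}(x)-\ell_k(x)=d_k\prod_{l=1}^r(x-x_{k+l}),\qquad
d_k=f[x_{k+1},\dots,x_{k+r+1}]-f[x_k,\dots,x_{k+r}].
\]
At $x=x_p$, the terms of \eqref{eq:height} with $k\ge p$ vanish because of the sigmoid, and those with $k<p\le k+r$ vanish because of the product. In the remaining terms the sigmoid equals $1$. The sum telescopes and gives $H(x_p)=\ell_{\max(0,p-r)}(x_p)=f(x_p)$. Hence $F_n$ interpolates the data.

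(a) Since $H\in C^r$, Theorem \ref{thm:criterion} gives $F_n\in C^r$. Let $f\in C^r$, and put $\omega_0=\omega(f^{(r)},(r+1)h)\le(r+1)\omega(f^{(r)},h)$. By the mean value theorem for divided differences, $|d_k|\le\omega_0/r!$.

Fix an interval $[x_{p-1},x_p]$ and let $k_0=\max(0,p-1-r)$. On this interval, $H$ equals $\ell_{k_0}$ plus the terms of \eqref{eq:height} with $k_0\le k<p$. There are at most $r+1$ such terms, and for each of them $[x_{p-1},x_p]\subset[x_k,x_{k+r+1}]$. By Leibniz' rule, the $j$-th derivative of such a term is bounded by
\[
C|d_k|(x_{k+r+1}-x_k)^{r-j}\le C'h^{r-j}\omega_0.
\]
By Rolle's theorem, each derivative of $f-\ell_{k_0}$ of order at most $r$ has a zero in $[x_{k_0},x_{k_0+r+1}]$. So on that interval $|(f-\ell_{k_0})^{(j)}|\le((r+1)h)^{r-j}\omega_0$. Altogether,
\begin{equation}\label{eq:H}
\|(H-f)^{(j)}\|_\infty\le C(r,\rho)\,h^{r-j}\omega(f^{(r)},h).
\end{equation}
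In particular, $\omega(H^{(r)},h)\le C\omega(f^{(r)},h)$.

For $v\in C_0^r$ and $j\le r$ we have $\|(Av)^{(j)}\|_\infty\le\vartheta\|v^{(j)}\|_\infty$. Hence \eqref{eq:series} and Lemma \ref{lem:residual}(a) give, for $n\ge1/h$,
\[
\|(F_n-H)^{(j)}\|_\infty\le\frac{C\vartheta}{1-\vartheta}\,h^{r-j}\omega(H^{(r)},h).
\]
Combining this with \eqref{eq:H} proves the estimate.

(b) Now $H\in C^{r+1}$. Every sigmoid in \eqref{eq:height} vanishes at $x=0$ together with its first $r+1$ derivatives, so $H^{(r+1)}(0)=0$. If $H$ were in $\Pi_{r+1}$, it would therefore be in $\Pi_r$, which the hypothesis on the data excludes. Since $\vartheta\ge1$ means $s_*\le r$, Theorem \ref{thm:exact} applied to $H$ gives the conclusion.
\end{proof}

For $f\in C^{r+\mu}$ with $0<\mu<1$, part (a) gives the order $h^{r+\mu-j}$. No method based on the same data has a better order on the unit ball of $C^{r+\mu}$. Indeed, that ball contains a bump of height comparable to $h^{r+\mu}$ supported in the longest subinterval, and this bump has the same nodal values as its negative.

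\section{Conclusion}

Neural network $\alpha$-fractal functions preserve $C^s$ exactly when some iterate of the IFS satisfies $\|\alpha_u\|_\infty<a_u^s$, and in that case they converge together with their derivatives. For constant scalings with $s_*<r+1$ and a $C^{r+1}$ activation, every target in $C^{r+1}\setminus\Pi_{r+1}$ has fractal approximants of H\"older exponent exactly $s_*$ for all large $n$. The same threshold governs an interpolant of optimal order that uses only nodal values. The index $n_0$ in Theorem \ref{thm:exact} comes from a compactness argument and is not explicit. For variable scalings, and for targets outside $C^{r+1}$, we have proved the loss of smoothness only in the generic sense of Theorem \ref{thm:criterion}.

\end{document}
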